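# The Strength of the Trivial Lifting in Few Dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Multi-row cutting planes are usually generated from a few rows of a simplex tableau, by computing an intersection cut and strengthening it by trivial lifting. We study how much of the bound of the full corner relaxation one such cut can recover. Consider a rational tableau whose non-basic variables are integral, whose reduced costs lie in $[0,1]$, and whose columns generate a group of order $D$ modulo the integer lattice. For every fixed $m$, we find in polynomial time $m$ integer combinations of its rows such that a single trivially lifted cut from them misses the corner bound by $O(D^{1/(m+1)})$ on average over the right-hand side, whatever the size of the tableau. The exponent is optimal, even if all valid inequalities from all choices of $m$ combinations are added at once, and the average cannot be replaced by a worst case. With $O(\varepsilon^{-1}\log^4 D)$ combinations, there exists a single trivially lifted cut that closes on average a fraction $1-\varepsilon$ of the corner gap, while some tableaux need $\Omega(\log D)$ combinations for any constant fraction. Allowing $p$ continuous non-basic variables adds $O(p)$ to the error in the first result and $p$ to the number of combinations in the second.

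**Keywords** lifting · cutting planes · corner relaxation

**Mathematical Subject Classification** 90C10 · 90C11 · 90C57

## 1 Introduction

Many general-purpose cutting planes for mixed-integer programming are valid inequalities for the *corner relaxation* of a simplex tableau [15],

$$
x=f+\sum_{j=1}^k a_jy_j,\qquad x\in\mathbb Z^n,\qquad y\in\mathbb R^k_+,\qquad y_j\in\mathbb Z\quad\forall j\in I. \tag{1}
$$

Here $x$ collects the integral basic variables, $y$ collects the non-basic variables, and $a_1,\dots,a_k\in\mathbb Q^n$ are the columns of the tableau. We write $p=k-|I|$ for the number of continuous non-basic variables. If $c\in\mathbb R^k_+$ is the vector of reduced costs, then the minimum of $c^Ty$ over (1) is the amount by which the corner relaxation improves the linear programming bound. We call it the *corner gap*.

The columns generate a finite group modulo $\mathbb Z^n$, whose order we denote by $D$. When the tableau comes from an integral constraint matrix, $D$ divides the determinant of the basis. For $p=0$, Gomory [15] showed that the corner gap is at most $(D-1)\|c\|_\infty$, and that it equals the integrality gap of the original program when $f$ is large enough in every component.

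Cut generators work with only a few rows at a time. Given $U\in\mathbb Z^{m\times n}$, the vector $Ux=Uf+\sum_j Ua_jy_j$ must be integral. Let $B\subseteq\mathbb R^m$ be a closed convex set whose interior contains $Uf$ and no integer point, and let $\psi$ be the gauge function of $B-Uf$. This gives an intersection cut [3, 5]. Following Gomory and Johnson [16] and Balas and Jeroslow [6], it can be strengthened to

$$
\sum_{j\notin I}\psi(Ua_j)\,y_j+\sum_{j\in I}\psi^*(Ua_j)\,y_j\ge1,\qquad\text{where}\quad\psi^*(w)=\inf_{\ell\in\mathbb Z^m}\psi(w+\ell). \tag{2}
$$

The function $\psi^*$ is the *trivial lifting* of $\psi$. We call (2) a *trivially lifted $m$-row cut*. The $m$ rows may be arbitrary integer combinations of the rows of the tableau, including the zero combination. Fukasawa, Poirrier and Xavier [14] showed that, for maximal lattice-free sets in the plane, each coefficient of (2) can be computed in constant time after preprocessing.

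This procedure gives up strength in two ways: it keeps only $m$ rows, and its lifting coefficients need not be the best possible. In this paper, we ask how large the combined loss is.

Earlier work addresses parts of this question. Dey and Wolsey [13] and Basu et al. [8] identified sets $B$ for which the trivial lifting is optimal. Basu, Bonami, Cornuéjols and Margot [7] and Averkov, Basu and Paat [4] compared families of lattice-free sets up to multiplicative factors, in the model with continuous non-basic variables and with all rows retained. Louveaux, Poirrier and Salvagnin [20] measured the strength of multi-row models computationally. Combining rows so as to obtain short coefficient vectors is the idea behind reduce-and-split cuts [2] and lattice reformulation cuts [1]. The closest theoretical result is due to Paat, Schlöter and Weismantel [23]. They proved that a pure integer corner polyhedron of determinant $\Delta$ is described exactly by $O(\sqrt\Delta)$ integrality constraints, each of which is a row in our sense.

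We show that far fewer rows suffice when a small loss is allowed and the right-hand side is typical. All averages below are taken over the values of $f$ modulo $\mathbb Z^n$ for which (1) is feasible, with the uniform distribution.

Our first result (Theorem 9) is that there are $m$ rows, depending on neither $f$ nor $c$, from which a single trivially lifted cut leaves an average gap of at most

$$
O\Big(m\log(m+1)\,\big(m^2D^{1/(m+1)}+p\big)\Big)\,\|c\|_\infty .
$$

The implied constant is absolute, and $n$ and $k$ do not appear. For fixed $m$ and rational data, the rows and the cut can be computed in polynomial time.

For every fixed $m$, this dependence on $D$ is optimal, even for the closure of all $m$-row corner relaxations with optimal lifting (Theorem 14). For example, when $p=0$ and $\|c\|_\infty\le1$, one two-row cut of the kind studied in [14] leaves an average gap of $O(D^{1/3})$, whereas all one-row cuts together may leave $\Omega(D^{1/2})$. The averaging is necessary: for a particular $f$, all trivially lifted $m$-row cuts together may leave a gap of order $D$ (Theorem 15).

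Our second result (Theorem 13) concerns the fraction of the gap that is closed. For any $c\ge0$, there is a single trivially lifted cut with $p+O(\varepsilon^{-1}\log^4D)$ rows that closes on average a fraction $1-\varepsilon$ of the corner gap. Here the rows depend on $c$ and on the size of the gap, and we only prove that they exist. Some tableaux require $\Omega(\log D)$ rows for any constant fraction (Theorem 16).

Geometrically, when $p=0$ the corner gap is a distance in a directed Cayley graph, and $\psi^*$ is a distance in an $m$-dimensional torus. Kannan [17] and Marklof and Strömbergsson [21] compare such graphs with tori whose dimension is the number of generators. Benjamini, Finucane and Tessera [9] and Tessera and Tointon [27] obtain tori of bounded dimension as scaling limits of undirected Cayley graphs of large diameter. We need an explicit error term, directed edges, and no dependence on the number of generators, which can be as large as $D$. Our proof combines a bound of Gomory on irreducible solutions with Bogolyubov's Fourier method from additive combinatorics (see [26]), which was applied to sets of polynomial growth by Sanders [24].

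## 2 Row selection algorithm

In this section, we reduce the search for a cut to the choice of $m$ vectors in a lattice, and we describe how to make that choice. Throughout, $m\ge1$ and $A=[a_1\ \cdots\ a_k]$. Let

$$
Y=\{y\in\mathbb R^k: y_j\in\mathbb Z\ \ \forall j\in I\},\qquad Y_+=Y\cap\mathbb R^k_+,\qquad \phi(y)=Ay+\mathbb Z^n\in\mathbb R^n/\mathbb Z^n .
$$

We set $G=\phi(\mathbb Z^k)$ and $H=\phi(Y)$. Then $|G|=D$, and $H=G$ when $p=0$. Since $DA$ is integral, reducing the coordinates of $y$ modulo $D$ does not change $\phi(y)$. Therefore $H$ is a compact group, and $H=\phi(Y_+)$.

We write $b=-f$. The system (1) is feasible exactly when $b\in H$, and the corner gap is

$$
z(b)=\min\{c^Ty: y\in Y_+,\ \phi(y)=b\}.
$$

Let $\mu$ be the Haar probability measure on $H$, and let $\mathbb E$ denote the average over $b$ with respect to $\mu$.

Combining rows of the tableau, and translating the columns of the integral variables, produces the vectors of the lattice

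$$
\Lambda=\{A^Tu+\ell: u\in\mathbb Z^n,\ \ell\in\mathbb Z^k,\ \ell_j=0\ \ \forall j\notin I\}.
$$

An *$m$-row model* is a matrix $V=UA+K\in\mathbb Q^{m\times k}$, where $U$ and $K$ are integral and the columns of $K$ outside $I$ are zero. Its rows belong to $\Lambda$, and $Vy\equiv U\phi(y)$ modulo $\mathbb Z^m$ for every $y\in Y$. The *bound* of the model is

$$
z_V(b)=\min\{c^Ty: y\in\mathbb R^k_+,\ Vy\equiv Ub \pmod{\mathbb Z^m}\}. \tag{3}
$$

No component of $y$ is required to be integral in (3), and $z_V(b)\le z(b)$. In both problems we may restrict $y$ to $[0,D]^k$. Hence the minima are attained, and $z$ and $z_V$ are bounded and lower semicontinuous.

The first proposition shows that the bound of a model is achieved by one cut. It is a version of the known equivalence between intersection cuts and valid inequalities for the continuous corner polyhedron [11].

**Proposition 1.** *If $V$ is an $m$-row model and $z_V(b)>0$, then there is a trivially lifted $m$-row cut which, together with $y\ge0$, implies $c^Ty\ge z_V(b)$. For fixed $m$ and rational data, it can be computed in polynomial time.*

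*Proof.* The polyhedron $\{u\in\mathbb R^m:V^Tu\le c\}$ contains the origin and has a rational recession cone. Write it as $\operatorname{conv}(X)+\operatorname{cone}(X')$, with $X$ and $X'$ finite and $X'\subseteq\mathbb Z^m$. For $u\in X'$ and $r\in\mathbb Z^m-Uf$, the number $u^Tr$ belongs to $\mathbb Z-u^TUf$. Hence there is $\delta>0$ such that all such numbers that are positive are at least $\delta$. Define

$$
\psi(r)=\max\Big\{0,\ \max_{u\in X}\frac{u^Tr}{z_V(b)},\ \max_{u\in X'}\frac{u^Tr}{\delta}\Big\}.
$$

Let $r\in\mathbb Z^m-Uf$. If $u^Tr>0$ for some $u\in X'$, then $\psi(r)\ge1$. Otherwise, linear programming duality gives

$$
\max_{u\in X}u^Tr=\min\{c^Ty:Vy=r,\ y\ge0\}\ge z_V(b),
$$

and again $\psi(r)\ge1$. Thus $B=Uf+\{r:\psi(r)\le1\}$ is lattice-free, contains $Uf$ in its interior, and $\psi$ is the gauge of $B-Uf$.

Each column $V_j$ satisfies $\psi(V_j)\le c_j/z_V(b)$. For $j\notin I$ we have $V_j=Ua_j$, and for $j\in I$ we have $\psi^*(Ua_j)\le\psi(V_j)$. So the coefficient of $y_j$ in (2) is at most $c_j/z_V(b)$, as required.

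For fixed $m$, the sets $X$ and $X'$ can be enumerated in polynomial time. The values $z_V(b)$ and $\psi^*(Ua_j)$ are optima of mixed-integer programs with $m$ integer variables, which can be solved in polynomial time [19]. □

It remains to choose $V$. We define

$$
\tau=\big\lceil 40\,D^{1/(m+1)}\big\rceil,\qquad T_0=(m+1)\tau,
$$

and we call a vector $v\in\mathbb R^k$ *short* if $\|v\|_\infty<1/T_0$. Let $\Lambda^+=\Lambda+\mathbb Z^k$. The quotient $\Lambda^+/\mathbb Z^k$ is isomorphic to the character group of $G$, so it has order $D$. The second proposition shows that $m$ rows are enough to generate every short vector.

**Proposition 2.** *The short vectors of $\Lambda^+$ span a subspace of dimension at most $m$.*

*Proof.* Suppose that $v^0,\dots,v^m\in\Lambda^+$ are short and linearly independent. The vectors $\sum_it_iv^i$ with $t_i\in\{0,\dots,\tau\}$ are distinct, and there are $(\tau+1)^{m+1}>D$ of them. Two of them are therefore congruent modulo $\mathbb Z^k$. Their difference is a nonzero integral vector of $\infty$-norm less than $(m+1)\tau/T_0=1$, which is impossible. □

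**Algorithm 3** Row selection

```
1: function SelectRows(A, I, m)
2:     E ← linear span of the short vectors of Λ⁺
3:     V ← matrix whose rows are a basis of the lattice Λ ∩ E
4:     Append zero rows to V until it has m rows
5:     Find U and K such that V = UA + K is an m-row model
6:     return U, V
```

The only property of the output that we use in the analysis is that *every short vector of $\Lambda$ is an integer combination of the rows of $V$*.

**Proposition 4.** *For fixed $m$, Algorithm 3 can be implemented in polynomial time.*

*Proof.* The value of $D$, and Steps 3 and 5, are obtained from Hermite normal forms. Consider Step 2. If $D\le(2^{m+1}k)^{m+1}$, we enumerate the $D$ classes of $\Lambda^+/\mathbb Z^k$, each of which contains at most one short vector. Suppose now that $D$ is larger.

Since $\mathbb Z^k\subseteq\Lambda^+$, a triangular basis of $\Lambda^+$ has Gram–Schmidt vectors of length at most one. The LLL algorithm [18] never increases the largest Gram–Schmidt length. It therefore returns a basis $w_1,\dots,w_k$ whose Gram–Schmidt lengths satisfy $\lambda_i\le1$, $\lambda_i\le\sqrt2\,\lambda_{i+1}$ and $\prod_i\lambda_i=1/D$.

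Let $\eta=\sqrt k/T_0\le\sqrt k\,D^{-1/(m+1)}$. Let $r$ be the last index with $\lambda_r\le\eta$, or zero if there is none. A lattice vector outside the span of $w_1,\dots,w_r$ has Euclidean length greater than $\eta$, so it is not short. If $r\ge2m+2$, then

$$
\frac1D\le\prod_{i=0}^{2m+1}\lambda_{r-i}\le\prod_{i=0}^{2m+1}2^{i/2}\eta\le\frac{(2^{m+1}k)^{m+1}}{D^2},
$$

contrary to our assumption. Hence $r\le2m+1$.

Starting from $E=\{0\}$, we now repeatedly look for a short integer combination of $w_1,\dots,w_r$ that violates one of the equations defining $E$, and we add it to $E$. Each search consists of at most $k$ integer feasibility problems in $r$ variables, which we solve by [19]. □

**Example 5.** *Consider the single row $x=f+y_1/N^2+y_2/N$, with $y_1$ and $y_2$ integral, so that $D=N^2$. For $m=2$ and large $N$, the algorithm may return*

$$
U=\begin{pmatrix}1\\N\end{pmatrix},\qquad V=\begin{pmatrix}1/N^2&1/N\\1/N&0\end{pmatrix}.
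$$

*The second row of $UA$ is $(1/N,\,1)$. It is a multiple of the first row, and it adds nothing until its last entry is translated to zero. After this translation, the congruence in (3) forces $y$ to be integral, and $z_V=z$. Thus the trivial lifting makes two-row cuts useful even for a tableau with one row.* □

## 3 Rounding step

In this section, $V$ is the model returned by Algorithm 3. We show that a basic solution of (3) can be rounded down and then repaired by a small nonnegative vector. The repaired point solves (1) for a right-hand side $b+h$, where the shift $h$ is the same for all $b$.

Let

$$
S=\{0,\phi(e_1),\dots,\phi(e_k)\},\qquad Q=\{\phi(y): y\in[0,1]^k,\ y_j=0\ \ \forall j\in I\}.
$$

For an integer $T\ge0$, let $TS$ be the set of sums of $T$ elements of $S$, and define

$$
\Omega_T=Q+TS,\qquad\beta_T=\mu(\Omega_T).
$$

When $p=0$, we have $Q=\{0\}$, and $\Omega_T$ is a ball in the directed Cayley graph of $G$. In general $Q+G=H$, so $\beta_T\ge1/D$.

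The first lemma shows that, beyond radius $T_0$, these sets grow at most as fast as balls in dimension $m$. Its starting point is Gomory's bound on irreducible solutions [15]. Lexicographically minimal representations were used to study the growth of sumsets in [22].

**Lemma 6.** *For every integer $T>T_0$,*

$$
\beta_{T+1}\le\Big(1+\frac m{T-T_0}\Big)\beta_T .
$$

*In particular, $\beta_T/(T-T_0)^m$ is nonincreasing for $T>T_0$.*

*Proof.* For $h\in H$, let $X_h=(Q-h)\cap G$. Then $(\Omega_T-h)\cap G=X_h+TS$, and

$$
D\beta_T=\int_H|X_h+TS|\,d\mu(h).
$$

It therefore suffices to prove the inequality for $n_T=|X+TS|$, where $X\subseteq G$ is an arbitrary nonempty set.

Fix a linear order on $X$. Every element of $G$ can be written as $x+\phi(y)$ with $x\in X$ and $y\in\mathbb Z^k_+$. Among its representations, call *standard* the one for which $(\|y\|_1,x,y_1,\dots,y_k)$ is lexicographically smallest. Then $n_T$ is the number of standard pairs $(x,y)$ with $\|y\|_1\le T$.

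If $(x,y)$ is standard and $y'$ is integral with $0\le y'\le y$, then $(x,y')$ is standard. Indeed, adding $y-y'$ to a smaller representation of $x+\phi(y')$ would give a smaller representation of $x+\phi(y)$. Distinct standard pairs represent distinct elements, so every standard pair satisfies

$$
\prod_{j=1}^k(1+y_j)\le D<(1+\tau)^{m+1}.
$$

This has two consequences. First, at most $m$ coordinates of $y$ are at least $\tau$. Second, by concavity of the logarithm,

$$
\sum_j\min\{y_j,\tau\}\le\tau\sum_j\frac{\log(1+y_j)}{\log(1+\tau)}<T_0 .
$$

Now consider the tuples $(x,y,j,i)$ in which $(x,y)$ is standard, $\|y\|_1=T+1$, and $i$ is an integer with $1\le i\le y_j-\tau$. By the second consequence, there are at least $(T-T_0)(n_{T+1}-n_T)$ of them.

Map each tuple to $(x,y-ie_j,j)$. This map is injective, because $i=T+1-\|y-ie_j\|_1$. The pair $(x,y-ie_j)$ is standard, has norm at most $T$, and has $j$-th coordinate at least $\tau$. By the first consequence, there are at most $m\,n_T$ images. Hence $(T-T_0)(n_{T+1}-n_T)\le m\,n_T$.

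The last claim follows from $1+mt\le(1+t)^m$ for $t\ge0$. □

Every $v\in\Lambda$ defines a character $\chi_v$ of $H$ by

$$
\chi_v(\phi(y))=\exp(2\pi\mathrm i\,v^Ty)\qquad\forall y\in Y.
$$

Every character of $H$ is of this form, since it extends to $\mathbb R^n/\mathbb Z^n$. Distinct short vectors define distinct characters. For the rest of the section, we fix

$$
T=(m+1)T_0+p .
$$

Let $\nu$ be the indicator function of $\Omega_T$ divided by $\beta_T$, and let $\hat\nu(\chi)=\int\nu\bar\chi\,d\mu$. The next lemma shows that only short vectors give large Fourier coefficients.

**Lemma 7.** *If a character $\chi$ of $H$ is not equal to $\chi_v$ for any short $v\in\Lambda$, then $|\hat\nu(\chi)|\le\frac12$.*

*Proof.* Write $\chi=\chi_v$ with $|v_j|\le\frac12$ for all $j\in I$. Since $v$ is not short, some index $j$ has $|v_j|\ge1/T_0$. Let $\theta=\min\{1,1/(2|v_j|)\}$, which equals one if $j\in I$, and let $a=\phi(\theta e_j)\in H$. Then $1/T_0\le|\theta v_j|\le\frac12$, so

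$$
|\chi(a)-1|=2\sin(\pi|\theta v_j|)\ge4/T_0 .
$$

We have $\Omega_T+a\subseteq\Omega_{T+1}$. This is clear for $j\in I$, and for $j\notin I$ it follows from $Q+a\subseteq Q+\{0,\phi(e_j)\}$. By Lemma 6,

$$
|\chi(a)-1|\,|\hat\nu(\chi)|\le\int_H|\nu(h-a)-\nu(h)|\,d\mu(h)\le\frac{2(\beta_{T+1}-\beta_T)}{\beta_T}\le\frac{2m}{T-T_0}\le\frac2{T_0}.
$$

The two estimates give the result. □

Let $s$ be the smallest positive integer such that $2^s\ge32\min\{D,(2s)^m\}$, and define

$$
\rho=s(T+p)=s\big((m+1)^2\tau+2p\big). \tag{4}
$$

Note that $5\le s\le\lceil\log_2D\rceil+5$ and $s=O(m\log(m+1))$. For $y\in\mathbb R^k$, let $\lfloor y\rfloor\in Y$ be obtained by rounding down the coordinates in $I$ and keeping the others.

We use the following form of Bernstein's inequality [10, Theorem 11.1.2]. If $F(t)$ is a finite linear combination of functions $\exp(\mathrm i\omega t)$ with real frequencies $|\omega|\le\omega_0$, then $\sup_{\mathbb R}|F'|\le\omega_0\sup_{\mathbb R}|F|$.

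**Proposition 8.** *There exists $h\in H$ with the following property. Let $b\in H$, and let $y$ be a feasible solution of (3) with at most $m$ nonzero coordinates. Then there is $y'\in Y_+$ such that*

$$
\phi(\lfloor y\rfloor+y')=b+h\qquad\text{and}\qquad\|y'\|_1\le\rho .
$$

*Proof.* Let $g$ be the convolution of $s$ copies of $\nu$. This is a continuous probability density on $H$. If $g$ is positive at some point, then that point is a sum of $s$ elements of $\Omega_T$. Such a sum equals $\phi(y')$ for some $y'\in Y_+$ with $\|y'\|_1\le\rho$. It also belongs to $\Omega_\rho$, because a sum of $s$ elements of $Q$ lies in $Q+(sp)S$.

Let $M$ be the maximum of $g$, and let $h=\phi(y^0)$, with $y^0\in Y$, be a point where it is attained. It suffices to prove that $g$ is positive at $h+b-\phi(\lfloor y\rfloor)$.

First, we bound $M$ from below. We have

$$
\frac{\rho-T_0}{T-T_0}\le s\,\frac{(m+1)T_0+2p}{mT_0+p}\le2s .
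$$

By Lemma 6, $\beta_\rho\le(2s)^m\beta_T$. Also $\beta_\rho\le1\le D\beta_T$. By the choice of $s$,

$$
M\ge\frac1{\beta_\rho}\ge\frac{32}{2^s\beta_T}. \tag{5}
$$

Next, we approximate $g$ by a slowly varying function on $\mathbb R^k$. By Parseval's identity, $\sum_\chi|\hat\nu(\chi)|^2=1/\beta_T$. Hence the Fourier series $g=\sum_\chi\hat\nu(\chi)^s\chi$ converges absolutely. Define

$$
F(w)=\sum_{v\in\Lambda\text{ short}}\hat\nu(\chi_v)^s\exp(2\pi\mathrm i\,v^Tw)\qquad\forall w\in\mathbb R^k .
$$

The sum is finite. It is real-valued, since the terms for $v$ and $-v$ are conjugate. By Lemma 7 and (5),

$$
|g(\phi(w))-F(w)|\le\frac{2^{-(s-2)}}{\beta_T}\le\frac M8\qquad\forall w\in Y. \tag{6}
$$

In particular, $|F|\le\frac98M$ on $Y$, and $F(y^0)\ge\frac78M$.

Now let $J\subseteq I$ be the set of indices in $I$ at which $y$ is fractional, so that $|J|\le m$. We regard $\mathbb R^J$ as a coordinate subspace of $\mathbb R^k$. Let $M_J$ be the supremum of $|F|$ on $Y+\mathbb R^J$, which is finite. For $w\in Y$ and $u\in[0,1]^J$, the function $t\mapsto F(w+tu)$ is bounded by $M_J$ on the real line. Its frequencies are bounded by $2\pi m/T_0\le2\pi/40<\frac16$. By Bernstein's inequality,

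$$
|F(w+u)-F(w)|\le\tfrac16M_J .
$$

Every point of $Y+\mathbb R^J$ has the form $w+u$. Therefore $M_J\le\frac98M+\frac16M_J$, that is, $M_J\le\frac{27}{20}M$. Taking $w=y^0$ and $u=y-\lfloor y\rfloor$, we obtain

$$
F(y^0+u)\ge\tfrac78M-\tfrac9{40}M=\tfrac{13}{20}M .
$$

Finally, choose $w\in Y$ with $\phi(w)=b-\phi(\lfloor y\rfloor)$. Since $y$ is feasible for (3),

$$
Vw\equiv Ub-V\lfloor y\rfloor\equiv Vu\pmod{\mathbb Z^m}.
$$

Every short $v\in\Lambda$ is an integer combination of the rows of $V$, so $v^Tw\equiv v^Tu$ modulo one. It follows that $F(y^0+w)=F(y^0+u)$. By (6),

$$
g(h+\phi(w))\ge\tfrac{13}{20}M-\tfrac18M>0,
$$

as required. □

## 4 Strength analysis

In this section, we turn Proposition 8 into guarantees for a single cut. In Subsection 4.1, we bound the gap left by a given number of rows. In Subsection 4.2, we bound the number of rows needed to close a given fraction of the gap.

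### 4.1 A given number of rows

The shift in Proposition 8 does not depend on $b$, and $\mu$ is invariant under shifts. The shift therefore disappears when we average.

**Theorem 9.** *Let $V$ be the $m$-row model returned by Algorithm 3, and let*

$$
\rho=O\Big(m\log(m+1)\,\big(m^2D^{1/(m+1)}+p\big)\Big)
$$

*be given by (4). There exists $h\in H$ such that, for all $c\in\mathbb R^k_+$ and all $b\in H$,*

$$
z_V(b)\le z(b)\qquad\text{and}\qquad z(b+h)\le z_V(b)+\rho\|c\|_\infty . \tag{7}
$$

*Consequently,*

$$
\mathbb E\,[z(b)-z_V(b)]\le\rho\|c\|_\infty .
$$

*Whenever $z_V(b)>0$, a single trivially lifted $m$-row cut gives a bound of at least $z_V(b)$.*

*Proof.* Let $y^*$ be optimal for (3). The linear program $\min\{c^Ty:Vy=Vy^*,\ y\ge0\}$ has an optimal solution $y$ with at most $m$ nonzero coordinates, and $y$ is also optimal for (3). With $h$ and $y'$ as in Proposition 8,

$$
z(b+h)\le c^T\lfloor y\rfloor+c^Ty'\le z_V(b)+\rho\|c\|_\infty .
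$$

Since $\mathbb E\,z(b+h)=\mathbb E\,z(b)$, the bound on the average follows. The last statement is Proposition 1. □

The difference $z-z_V$ is nonnegative. By Markov's inequality, it exceeds $\rho\|c\|_\infty/\varepsilon$ for at most a fraction $\varepsilon$ of the right-hand sides. There are also two statements that involve no averaging.

**Corollary 10.** *In the setting of Theorem 9:*

*(i) $0\le\sup_bz(b)-\sup_bz_V(b)\le\rho\|c\|_\infty$.*

*(ii) If $p=0$ and the negative of each column is also a column, then $z(b)-z_V(b)\le2\rho\|c\|_\infty$ for every $b\in G$.*

*Proof.* Item (i) is immediate from (7). For (ii), apply Proposition 8 with $b=0$ and $y=0$. This writes $h$ as a sum of at most $\rho$ columns, so the same is true of $-h$. Hence

$$
z(b)\le z(b+h)+z(-h)\le z_V(b)+2\rho\|c\|_\infty . \qquad\square
$$

With unit costs, item (ii) applies to every connected undirected Cayley graph of an abelian group of order $D$. For fixed $m$, it says that distances in the graph agree, up to an additive $O(D^{1/(m+1)})$, with distances in a flat Finsler torus of dimension at most $m$, whatever the degree of the graph.

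### 4.2 A polylogarithmic number of rows

The error in Theorem 9 is proportional to the largest reduced cost, which may be much larger than the gap. To obtain a relative error, we use Theorem 9 only for the cheap variables. The expensive variables have a small sum in every good solution, and the next lemma forces them to be integral with few rows. Its proof is the unique-neighbor argument from the theory of expander codes [25].

**Lemma 11.** *For all positive integers $\sigma$ and $N$, there is a $0/1$ matrix $K$ with $N$ columns and $32\sigma(\lceil\log_2N\rceil+2)$ rows with the following property. If $y\in\mathbb R^N_+$, $\|y\|_1\le\sigma$ and $Ky$ is integral, then $y$ is integral.*

*Proof.* Let $d=\lceil\log_2N\rceil+2$, and divide the rows into $d$ blocks of size $32\sigma$. In each column and each block, place a single one in a uniformly random row, independently.

Consider a set $J$ of $r$ columns, where $1\le r\le2\sigma$, and reveal its $dr$ ones successively. Each falls in a row already met by $J$ with conditional probability at most $\frac1{16}$. So the probability that $J$ meets at most $dr/2$ rows is at most $2^{dr}16^{-dr/2}=2^{-dr}$. Since $\sum_{r\ge1}N^r2^{-dr}<1$, there is a matrix $K$ in which every such set $J$ meets more than $d|J|/2$ rows.

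Let $y$ be as in the statement. The vector $Ky$ is integral and has $1$-norm at most $d\sigma$, so the support of $y$ meets at most $d\sigma$ rows. Hence the support has fewer than $2\sigma$ elements.

Suppose that the set $J$ of fractional coordinates of $y$ is nonempty. Its columns contain $d|J|$ ones and meet more than $d|J|/2$ rows, so some row contains exactly one of these ones. The corresponding entry of $Ky$ is fractional, a contradiction. □

The following lemma gives a model that is accurate for right-hand sides whose gap has a prescribed size $t$.

**Lemma 12.** *Let $D\ge2$, $c\in\mathbb R^k_+$, $t>0$ and $0<\eta\le1$. There are a model $V$ with at most $p+O(\eta^{-1}\log^4D)$ rows and an element $h\in H$ such that*

$$
z(b+h)\le z_V(b)+\eta t\qquad\text{whenever}\quad z_V(b)\le2t .
$$

*Proof.* We may assume that the columns indexed by $I$ are distinct modulo $\mathbb Z^n$, so that $|I|\le D$. Indeed, keeping only a cheapest one in each class changes neither $G$, $H$ nor $z$. A model for the smaller tableau extends to the original one, with the same bound, by repeating columns. Let

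$$
m_0=\lceil\log_2D\rceil,\qquad\rho_0=80(m_0+1)^2(m_0+5),\qquad\theta=\eta t/\rho_0,\qquad\sigma=\lceil2\rho_0/\eta\rceil .
$$

Let $I_0=\{j\in I:c_j\le\theta\}$ and $I_1=I\setminus I_0$. Let $G_0$ be the subgroup of $G$ generated by the columns indexed by $I_0$. The model $V$ has three groups of rows.

(a) Apply Algorithm 3 with parameter $m_0$ to the pure integer tableau formed by the columns in $I_0$. Extend the resulting $m_0$ rows to the other columns, using the same multipliers $U^0$ and no translation. For this tableau, the value (4) is at most $\rho_0$. Let $h\in G_0$ be the shift given by Theorem 9. If $I_0$ is empty, omit these rows and take $h=0$.

(b) The group $H$ is the product of a torus of dimension at most $p$ and a finite group of order at most $D$. Its character group is therefore generated by at most $p+m_0$ elements, and so is the subgroup of characters that are trivial on $G_0$. For each generator of this subgroup, include a row $v\in\Lambda$ that represents it. The entries $v_j$ with $j\in I_0$ are integers, and we translate them to zero.

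(c) Include the rows given by Lemma 11 for $\sigma$ and the columns in $I_1$, with zero entries on the other columns. The multipliers of these rows are zero.

The total number of rows is at most $p+2m_0+32\sigma(m_0+2)=p+O(\eta^{-1}\log^4D)$.

Suppose that $z_V(b)\le2t$, and let $y$ be optimal for (3). Write $y=\tilde y+\bar y$, where $\tilde y$ is supported on $I_0$ and $\bar y$ vanishes on $I_0$. Since $\sum_{j\in I_1}y_j\le2t/\theta\le\sigma$, the rows (c) show that $\bar y\in Y_+$. Let $b'=b-\phi(\bar y)$.

By the rows (b), every character that is trivial on $G_0$ is trivial at $b'$. Hence $b'\in G_0$. By the rows (a), $\tilde y$ is feasible for the model of the smaller tableau with right-hand side $b'$. Theorem 9 then gives $y'\in\mathbb Z^k_+$ such that

$$
\phi(y')=b'+h\qquad\text{and}\qquad c^Ty'\le c^T\tilde y+\rho_0\theta .
$$

Thus $\phi(\bar y+y')=b+h$ and $c^T(\bar y+y')\le z_V(b)+\eta t$. □

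We now let the scale $t$ follow the size of the gap. When $z(b)=0$, we regard the fraction of the gap that is closed as equal to one.

**Theorem 13.** *Let $D\ge2$, $c\in\mathbb R^k_+$ and $0<\varepsilon\le1$. There are models $V(b)$, depending on $b$ only through $\lfloor\log_2z(b)\rfloor$, with at most $p+O(\varepsilon^{-1}\log^4D)$ rows each, such that*

$$
\mathbb E\left[\frac{z_{V(b)}(b)}{z(b)}\right]\ge1-\varepsilon .
$$

*By Proposition 1, a single trivially lifted cut with this number of rows closes on average at least a fraction $1-\varepsilon$ of the corner gap.*

*Proof.* Let $\eta=\varepsilon/6$. For each $t\in\{2^i:i\in\mathbb Z\}$, let $V_t$ and $h_t$ be given by Lemma 12. We take $V(b)=V_t$ when $t\le z(b)<2t$.

Fix $t$, write $V=V_t$, and let $\kappa(x)=\min\{\max\{x,t/2\},2t\}$. For every $b\in H$,

$$
\kappa(z_V(b))\ge\kappa\big(z(b+h_t)-\eta t\big).
$$

This follows from Lemma 12 if $z_V(b)\le2t$, and otherwise the left-hand side is the maximum value of $\kappa$. Averaging, and using the invariance of $\mu$, we obtain

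$$
\mathbb E\,[\kappa(z)-\kappa(z_V)]\le\mathbb E\,[\kappa(z)-\kappa(z-\eta t)]\le\eta t\,\mu\{b:t/2<z(b)<4t\}.
$$

The function $\kappa(z)-\kappa(z_V)$ is nonnegative everywhere. Where $t\le z<2t$, it equals

$$
z-\max\{z_V,t/2\}\ge\frac{z-z_V}2\ge\frac t2\Big(1-\frac{z_V}z\Big).
$$

Therefore

$$
\int_{\{t\le z<2t\}}\Big(1-\frac{z_V}z\Big)d\mu\le2\eta\,\mu\{b:t/2<z(b)<4t\}.
$$

A positive number lies in at most three of the intervals $(t/2,4t)$. Summing over $t$ shows that the average fraction left open is at most $6\eta=\varepsilon$. □

## 5 Lower bounds

In this section, all non-basic variables are integral and all reduced costs equal one. We compare the previous results with a much stronger use of $m$ rows. For $U\in\mathbb Z^{m\times n}$, consider the exact $m$-row corner relaxation

$$
\{y\in\mathbb Z^k_+:UAy\equiv Ub\pmod{\mathbb Z^m}\}. \tag{8}
$$

Let $\bar z_m(b)$ be the minimum of $c^Ty$ over the points that satisfy every valid inequality for every set (8). This includes all $m$-row cuts with any lifting, so $z_V\le\bar z_m\le z$ for every $m$-row model $V$. Adding $De_j$ preserves membership in (8), so all these inequalities, written as $\alpha^Ty\ge\alpha_0$, have $\alpha\ge0$.

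### 5.1 The exponent and the need for averaging

The first two lower bounds use the same family, which is in the spirit of the example of Cook, Kannan and Schrijver [12]. Let $k=m+1$, let $N,q\ge2$ be integers, and consider the tableau

$$
x_j=f_j+\frac{y_j}N\quad(j=1,\dots,k),\qquad x_0=f_0+\frac{y_1+\dots+y_k}{qN}. \tag{9}
$$

In the coordinates $y_1,\dots,y_{k-1}$ and $\sum_jy_j$, we see that $G\cong(\mathbb Z/N\mathbb Z)^{k-1}\times\mathbb Z/qN\mathbb Z$. Thus $D=qN^k$.

For $w\in\{0,\dots,N-1\}^k$, the element $b_w=\phi(w-Ne_i)$ does not depend on $i$, and different vectors $w$ give different elements. The nonnegative integral solutions of $\phi(y)=b_w$ are the vectors $w+Nw'$ with $w'\in\mathbb Z^k_+$ and $\sum_jw'_j\equiv-1$ modulo $q$. Hence

$$
z(b_w)=\|w\|_1+(q-1)N. \tag{10}
$$

The next theorem shows that the exponent in Theorem 9 cannot be improved by using more cuts or better liftings.

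**Theorem 14.** *For every $m\ge1$, there are pure integer tableaux with unit costs and arbitrarily large $D$ such that*

$$
\mathbb E\,[z(b)-\bar z_m(b)]\ge4^{-(m+3)}D^{1/(m+1)} .
$$

*Proof.* Take (9) with $q=4k$ and with $N\ge4^kq$ a multiple of four. Let $b=b_w$, where $3N/4\le w_j<N$ for all $j$. These right-hand sides form a fraction $4^{-k}/q$ of $G$.

Fix $U\in\mathbb Z^{m\times n}$. The group $G$ has $N^k$ elements of order dividing $N$, whereas $\mathbb R^m/\mathbb Z^m$ has $N^{k-1}$. So the kernel of $U$ on $G$ has at least $N$ elements, and

$$
|U(G)|\le qN^{k-1}\le(N/4)^k .
$$

By the pigeonhole principle on $\{0,\dots,N/4\}^k$, there is a nonzero $u\in\mathbb Z^k$ with $UAu\in\mathbb Z^m$ and $\|u\|_\infty\le N/4$. After multiplying $u$ by a suitable integer, we may assume that $N/4\le u_i=\|u\|_\infty\le N/2$ for some $i$.

The point $w-Ne_i+u$ then lies in $[0,3N/2]^k$ and belongs to (8). Hence $\frac{3N}2\mathbf 1$ satisfies every valid inequality for (8). This point does not depend on $U$, so $\bar z_m(b)\le3kN/2$. By (10),

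$$
z(b)-\bar z_m(b)\ge\big(q-1-\tfrac34k\big)N\ge\tfrac12qN .
$$

The average over $G$ is therefore at least $4^{-k}N/2$. Since $D^{1/k}=(4k)^{1/k}N\le3N$, the result follows. □

For an individual right-hand side, a fixed number of rows cannot improve on the order of Gomory's bound $z(b)\le D-1$.

**Theorem 15.** *For every $m\ge1$, there are pure integer tableaux with unit costs and arbitrarily large $D$, and right-hand sides $b$, such that $z(b)\ge2^{-m}D$, while all trivially lifted $m$-row cuts together give a bound of at most $2(m+1)$.*

*Proof.* Take (9) with $N=2$ and $b=b_{\mathbf 1}$. By (10), $z(b)\ge2q=2^{-m}D$.

Consider a cut (2), defined by $U$ and $\psi$, and any model $V=UA+K$. Since $V$ has more columns than rows, there is $u\in\mathbb R^k$ with $Vu=0$ and $u_i=\|u\|_\infty=1$ for some $i$. The point $y=\mathbf 1-2e_i+u$ lies in $[0,2]^k$, and $Uf+Vy$ is integral. Since $\psi$ is the gauge associated with a lattice-free set,

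$$
1\le\psi(Vy)\le\sum_j\psi(V_j)\,y_j\le2\sum_j\psi(V_j).
$$

Taking the infimum over $K$ gives $2\sum_j\psi^*(Ua_j)\ge1$. So the point $2\cdot\mathbf 1$ satisfies every trivially lifted $m$-row cut. □

### 5.2 The number of rows

Finally, we show that the number of rows in Theorem 13 must grow at least logarithmically.

**Theorem 16.** *For every $d\ge1$, there is a pure integer tableau with unit costs and $D=2^d$ such that, for all $m\ge1$,*

$$
\mathbb E\left[\frac{\bar z_m(b)}{z(b)}\right]\le\frac{80\,m}{\log_2D}+D^{-1/2}.
$$

*Proof.* Choose $k=16d$ columns independently and uniformly from $\{0,\frac12\}^d$. By Hoeffding's inequality, a given nontrivial character of $(\frac12\mathbb Z/\mathbb Z)^d$ is nontrivial on at most $k/4$ columns with probability at most $e^{-2d}$. Since $2^de^{-2d}<1$, we can fix the columns so that this happens for no character. Then any set of at least $3k/4$ columns generates the whole group, and $D=2^d$.

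We claim that $y^*=\frac{4m}k\mathbf 1$ satisfies every valid inequality for every set (8). It is enough to consider inequalities $\alpha^Ty\ge1$ with $\alpha\ge0$. If $\alpha^Ty^*<1$, then fewer than $k/4$ coefficients are at least $1/m$, so the columns with $\alpha_j<1/m$ generate $G$. Their images span $U(G)$, which is a vector space of dimension at most $m$ over the field with two elements. Hence $Ub$ is the sum of at most $m$ of these images. This gives a point of (8) with $\alpha^Ty<1$, a contradiction.

It follows that $\bar z_m(b)\le4m$ for every $b$. On the other hand, the number of elements with $z(b)\le d/20$ is at most

$$
\sum_{i\le d/20}\binom{16d}i\le(320e)^{d/20}\le2^{d/2}.
$$

For all other elements, $\bar z_m(b)/z(b)\le80m/d$. □

## 6 Conclusion

In this work, we measured the combined effect of using few rows and of using the trivial lifting. Consider pure integer tableaux with group order at most $D$ and reduced costs in $[0,1]$. For fixed $m$, the largest possible average gap left by $m$-row cuts is $\Theta(D^{1/(m+1)})$. The order is the same whether one adds a single trivially lifted cut, computed in polynomial time, or every valid inequality of every $m$-row corner relaxation. To close almost all of the corner gap on average, a number of rows polylogarithmic in $D$ is sufficient and, in general, a logarithmic number is necessary.

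These guarantees are relative to the corner relaxation, and they are most informative when there are few continuous non-basic variables. We have not tried to optimize the constants, and we have not tested the row selection computationally. It remains open whether $\log^4D$ can be replaced by $\log D$ in Theorem 13, and whether a cut with that guarantee can be found efficiently.

## References

[1] K. Aardal, A. Lodi, A. Tramontani, F. von Heymann, and L. A. Wolsey. Lattice reformulation cuts. *SIAM Journal on Optimization*, 31, 2021.

[2] K. Andersen, G. Cornuéjols, and Y. Li. Reduce-and-split cuts: improving the performance of mixed-integer Gomory cuts. *Management Science*, 51:1720–1732, 2005.

[3] K. Andersen, Q. Louveaux, R. Weismantel, and L. A. Wolsey. Inequalities from two rows of a simplex tableau. In *Integer Programming and Combinatorial Optimization*, LNCS 4513, pages 1–15. Springer, 2007.

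[4] G. Averkov, A. Basu, and J. Paat. Approximation of corner polyhedra with families of intersection cuts. *SIAM Journal on Optimization*, 28:904–929, 2018.

[5] E. Balas. Intersection cuts – a new type of cutting planes for integer programming. *Operations Research*, 19:19–39, 1971.

[6] E. Balas and R. G. Jeroslow. Strengthening cuts for mixed integer programs. *European Journal of Operational Research*, 4:224–234, 1980.

[7] A. Basu, P. Bonami, G. Cornuéjols, and F. Margot. On the relative strength of split, triangle and quadrilateral cuts. *Mathematical Programming*, 126:281–314, 2011.

[8] A. Basu, M. Campêlo, M. Conforti, G. Cornuéjols, and G. Zambelli. Unique lifting of integer variables in minimal inequalities. *Mathematical Programming*, 141:561–576, 2013.

[9] I. Benjamini, H. Finucane, and R. Tessera. On the scaling limit of finite vertex transitive graphs with large diameter. *Combinatorica*, 37:333–374, 2017.

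[10] R. P. Boas. *Entire Functions*. Academic Press, 1954.

[11] M. Conforti, G. Cornuéjols, and G. Zambelli. Equivalence between intersection cuts and the corner polyhedron. *Operations Research Letters*, 38:153–155, 2010.

[12] W. Cook, R. Kannan, and A. Schrijver. Chvátal closures for mixed integer programming problems. *Mathematical Programming*, 47:155–174, 1990.

[13] S. S. Dey and L. A. Wolsey. Two row mixed-integer cuts via lifting. *Mathematical Programming*, 124:143–174, 2010.

[14] R. Fukasawa, L. Poirrier, and Á. S. Xavier. The (not so) trivial lifting in two dimensions. *Mathematical Programming Computation*, 11:211–235, 2019.

[15] R. E. Gomory. Some polyhedra related to combinatorial problems. *Linear Algebra and its Applications*, 2:451–558, 1969.

[16] R. E. Gomory and E. L. Johnson. Some continuous functions related to corner polyhedra, part I. *Mathematical Programming*, 3:23–85, 1972.

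[17] R. Kannan. Lattice translates of a polytope and the Frobenius problem. *Combinatorica*, 12:161–177, 1992.

[18] A. K. Lenstra, H. W. Lenstra Jr., and L. Lovász. Factoring polynomials with rational coefficients. *Mathematische Annalen*, 261:515–534, 1982.

[19] H. W. Lenstra Jr. Integer programming with a fixed number of variables. *Mathematics of Operations Research*, 8:538–548, 1983.

[20] Q. Louveaux, L. Poirrier, and D. Salvagnin. The strength of multi-row models. *Mathematical Programming Computation*, 7:113–148, 2015.

[21] J. Marklof and A. Strömbergsson. Diameters of random circulant graphs. *Combinatorica*, 33:429–466, 2013.

[22] M. B. Nathanson and I. Z. Ruzsa. Polynomial growth of sumsets in abelian semigroups. *Journal de Théorie des Nombres de Bordeaux*, 14:553–560, 2002.

[23] J. Paat, M. Schlöter, and R. Weismantel. The integrality number of an integer program. *Mathematical Programming*, 192:271–291, 2022.

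[24] T. Sanders. A Freiman-type theorem for locally compact abelian groups. *Annales de l'Institut Fourier*, 59:1321–1335, 2009.

[25] M. Sipser and D. A. Spielman. Expander codes. *IEEE Transactions on Information Theory*, 42:1710–1722, 1996.

[26] T. Tao and V. Vu. *Additive Combinatorics*. Cambridge University Press, 2006.

[27] R. Tessera and M. Tointon. Scaling limits of Cayley graphs with polynomially growing balls. arXiv:1711.08295, 2017.
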